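# The Number of Indices in Continuous Approximate KKT Multipliers in Convex Semi-Infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider convex semi-infinite programs over a compact convex subset of $\mathbb R^n$, under the Slater condition. The linear term of the objective and the right-hand side depend continuously on a parameter in a compact metric space of covering dimension at most $p$. At each parameter, $n$ indices suffice in the KKT conditions. We ask how many are needed if the multipliers must vary continuously and a duality gap $\varepsilon>0$ is allowed. We prove that $n+p$ indices always suffice. For Lipschitz families over compact subsets of $\mathbb R^p$, such multipliers exist with Lipschitz constant $O(1/\varepsilon)$. The number $n+p$ cannot be lowered near any problem that satisfies the extended Nürnberger condition at an interior solution and has a nonisolated index in a minimal KKT set. At a fixed relative accuracy $\delta\le1/20$, normalized by Euclidean bounds on the data and a bound on the multipliers, the worst-case number of indices exceeds $p$ by $\min\{n,\delta^{-2}\log(2+p\delta^2)\}$, up to absolute constant factors. This rests on a sharp parametric version of Maurey's approximate Carathéodory theorem, proved by a Morse index argument.

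**Keywords** Convex semi-infinite programming · KKT conditions · Continuous selections · Carathéodory theorem · Covering dimension

## 1 Introduction

The subject of this paper is the stability of the indices in the Karush–Kuhn–Tucker (KKT) conditions along a whole family of problems. Our model is

$$\mathrm P(c,b)\qquad \operatorname{Inf}\ \ f(x)+\langle c,x\rangle \tag{1a}$$

$$\text{s.t.}\quad g_t(x)\le b_t,\ \ t\in T,\qquad x\in X. \tag{1b}$$

Here $X\subset\mathbb R^n$ is nonempty, compact and convex, and $T$ is a compact metric space. The functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, $(t,x)\mapsto g_t(x)$ is continuous, and $b\in C(T,\mathbb R)$. We put $\|(c,b)\|:=\max\{\|c\|,\|b\|_\infty\}$, where $\|\cdot\|$ is the Euclidean norm. The pair $(c,b)=\pi(y)$ depends continuously on a parameter $y$ in a compact metric space $Y$ of covering dimension at most $p$, for instance a compact subset of $\mathbb R^p$. Every problem of the family is assumed to satisfy the Slater condition.

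For a single problem, the optimal value is certified by a multiplier with at most $n$ indices. This classical consequence of the theorems of Helly and Carathéodory [1] reduces a semi-infinite program to a finite one. If a relative error $\delta$ is accepted, Maurey's lemma [2] gives $O(\delta^{-2})$ indices, whatever the value of $n$.

The known results on how these indices depend on the parameter are local or generic. Cánovas, Hantoute, López and Parra [3] proved a local stability property of the minimal KKT sets under the extended Nürnberger condition (ENC) of [4]. It was used in [5] to estimate the Lipschitz modulus of the optimal set mapping; see [6] for recent work on that modulus. The reduction ansatz [7] makes the indices smooth functions of the parameter near a nondegenerate solution. The singularities of generic smooth one-parameter families are classified in [8, 9].

Exact multipliers need not admit a continuous selection, even under ENC (Example 3.1), so we allow a duality gap $\varepsilon>0$. A partition of unity then produces continuous multipliers, but it multiplies the number of indices by $p+1$. We show that the true cost of continuity is essentially additive.

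- For every $\varepsilon>0$, there are continuous multipliers with $n+p$ indices. If $Y\subset\mathbb R^p$ and $\pi$ is Lipschitz, they can be chosen with a Lipschitz constant of the optimal order $1/\varepsilon$. This constant involves neither the size of $T$ nor the conditioning of the KKT bases (Theorem 3.1).

- Suppose that ENC holds at a solution in $\operatorname{int}X$ and that some minimal KKT set contains a nonisolated point of $T$. Then, over every $Y$ of dimension $p$, some arbitrarily small perturbation of $b$ requires $n+p$ indices for small $\varepsilon$ (Theorem 5.1).

- Let $K(n,p,\delta)$ be the worst-case number of indices at relative accuracy $\delta$ (Definition 2.2). For all $n\ge1$, $p\ge0$ and $0<\delta\le1/20$,
$$K(n,p,\delta)-p\ \asymp\ \min\Big\{n,\ \frac{\log(2+p\delta^2)}{\delta^2}\Big\}, \tag{2}$$
with absolute constants (Theorem 5.2).

Formula (2) is the main result. For $p=0$ it gives the orders of Carathéodory and Maurey. The logarithm is caused by continuity and cannot be removed. We know of no earlier bound of this type.

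Several ideas have classical sources. The count $n+p$ is the one suggested by transversality for generic smooth families; compare [8] for $p=1$. Extension over the skeleta of a nerve is the method of Michael's finite-dimensional selection theorem [10]. Deriving a deformation from a bound on Morse indices goes back at least to Andreotti and Frankel [11]. The polytopes in our lower bound are of the kind familiar from the approximation of the ball by polytopes with few vertices [12, 13].

Section 2 contains the definitions and a linearization lemma. Section 3 proves the bound $n+p$, and Sect. 4 the bound that is independent of $n$. Section 5 shows that both are sharp.

## 2 Preliminaries

This section fixes the terminology and reduces a family of problems to a finite configuration of vectors.

### 2.1 Notation and Basic Concepts

We write $\operatorname{co}$ for the convex hull, $\operatorname{cone}$ for the conical convex hull (with $\operatorname{cone}\emptyset=\{0\}$), and $|\cdot|$ for cardinality. For a finite set $I$, $\Delta(I)$ is the simplex of probability vectors on $I$, and $\operatorname{bd}\Delta(I)$ consists of those with a zero entry. Given vectors $a_i$, $i\in I$, we put $A\mu:=\sum_i\mu_ia_i$. The cone of nonnegative functions on $T$ with finite support is denoted by $\mathbb R_+^{(T)}$ and carries the norm $\|\cdot\|_1$.

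For a compact metric space $Y$, the inequality $\dim Y\le p$ means that every finite open cover has a finite open refinement in which each point belongs to at most $p+1$ sets. This property passes to closed subsets, and it holds for compact subsets of $\mathbb R^p$ [14].

A *family* is a continuous map $\pi=(c,b):Y\to\mathbb R^n\times C(T,\mathbb R)$, with $Y$ a nonempty compact metric space, such that each $\mathrm P(\pi(y))$ has a *Slater point*. This is a point of $X$ that satisfies all the inequalities in (1b) strictly. Let $v(y)$ be the optimal value of $\mathrm P(\pi(y))$, and put

$$F_y:=f+\langle c(y),\cdot\rangle,\qquad G_{y,t}:=g_t-b_t(y),\qquad q_y(\lambda):=\min_{x\in X}\Big\{F_y(x)+\sum_t\lambda_tG_{y,t}(x)\Big\}.$$

**Definition 2.1** An element $\lambda\in\mathbb R_+^{(T)}$ is an *$\varepsilon$-multiplier* at $y$ if $q_y(\lambda)\ge v(y)-\varepsilon$. It is *exact* if this holds with $\varepsilon=0$. A *continuous $\varepsilon$-multiplier with $k$ indices* is a continuous map $\lambda:Y\to\mathbb R_+^{(T)}$ such that, for each $y$, $\lambda(y)$ is an $\varepsilon$-multiplier at $y$ and $|\operatorname{supp}\lambda(y)|\le k$.

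For such a map, the constraints in $\operatorname{supp}\lambda(y)$ determine $v(y)$ up to $\varepsilon$, and an index used at $y$ remains in use near $y$.

Exact multipliers exist at every $y$, and they are the multipliers in the KKT conditions [15, Sect. 5.4]. By compactness, there are $\gamma,M>0$ such that each $y$ has a Slater point with $\max_tG_{y,t}\le-\gamma$, and each $F_y$ has oscillation at most $M$ on $X$. Evaluating the Lagrangian at that Slater point gives

$$\|\lambda\|_1\le (M+\varepsilon)/\gamma\quad\text{for every $\varepsilon$-multiplier }\lambda. \tag{3}$$

Positive numbers $R,L,\Lambda$ are called *bounds* for the family if

- $\|x\|\le R$ for all $x\in X$;
- all subgradients of the functions $g_t$ at points of $X$ have norm at most $L$;
- at each $y$, some exact multiplier satisfies $\|\lambda\|_1\le\Lambda$.

Every family has such bounds.

**Definition 2.2** $K(n,p,\delta)$ is the least $k$ with the following property. For all data (1) in $\mathbb R^n$, every family with $\dim Y\le p$ and bounds $R,L,\Lambda$ has a continuous $\delta\Lambda LR$-multiplier with $k$ indices.

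### 2.2 The Extended Nürnberger Condition

Let $\bar x\in\operatorname{int}X$ be optimal for $\mathrm P(\bar c,\bar b)$. The constraint $x\in X$ is then immaterial, and we are in the setting of [3]. A set $D$ of indices active at $\bar x$ is a *KKT set* if

$$(\partial f(\bar x)+\bar c)\cap\operatorname{cone}\Big(\bigcup_{t\in D}-\partial g_t(\bar x)\Big)\ne\emptyset. \tag{4}$$

ENC holds if there is a Slater point and no KKT set has fewer than $n$ elements. The minimal KKT sets then have exactly $n$ elements. We use ENC only in Theorem 5.1, together with the following result.

**Theorem 2.1** [3, Theorem 4.1] *Assume ENC, and let $\{t_1,\dots,t_n\}$ be a KKT set. Whenever $u_i\in-\partial g_{t_i}(\bar x)$ for $i=1,\dots,n$, the set $\partial f(\bar x)+\bar c$ lies in the interior of $\operatorname{cone}\{u_1,\dots,u_n\}$.*

### 2.3 Linearization of a Family

Fix a family with bounds $R,L,\Lambda$, and $\varepsilon>0$. A finite continuous partition of unity $\{\varphi_\alpha\}$ on $Y$ is *$\varepsilon$-fine* if there are points $y_\alpha\in Y$ such that

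$$\varphi_\alpha(y)>0\ \Longrightarrow\ \|\pi(y)-\pi(y_\alpha)\|\le\frac{\varepsilon}{2(R+\Lambda)}. \tag{5}$$

If $\dim Y\le p$, there is such a partition with at most $p+1$ functions positive at each point. We add a dummy index $*\notin T$, with $G_{y,*}\equiv0$.

**Lemma 2.1** *Let $\{\varphi_\alpha\}$ be $\varepsilon$-fine, and let $x_\alpha$ be optimal for $\mathrm P(\pi(y_\alpha))$. There are sets $I_\alpha=\{\alpha\}\times(D_\alpha\cup\{*\})$, with $D_\alpha\subset T$ and $|D_\alpha|\le n$, weights $w_\alpha\in\Delta(I_\alpha)$, and affine functions $e_i(x)=\langle u_i,x-x_\alpha\rangle$, $i\in I_\alpha$, with the following properties.*

(i) *$\sum_{i\in I_\alpha}w_{\alpha,i}u_i=0$, and $\|u_i\|\le2\Lambda L$ for all $i$.*

(ii) *Put $I:=\bigcup_\alpha I_\alpha$ and, for $\mu\in\Delta(I)$ and $t\in T$, put $(J\mu)_t:=\Lambda\sum_{\alpha:\,t\in D_\alpha}\mu_{(\alpha,t)}$. If $\operatorname{supp}\mu\subset\bigcup\{I_\alpha:\varphi_\alpha(y)>0\}$, then*
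$$q_y(J\mu)\ge v(y)-\varepsilon+\min_{x\in X}\sum_i\mu_ie_i(x).$$

*Proof* Take an exact multiplier $\lambda$ at $y_\alpha$ with $\|\lambda\|_1\le\Lambda$. Its indices are active at $x_\alpha$, and $x_\alpha$ minimizes the Lagrangian on $X$. By the sum rule, there are $d_t\in\partial g_t(x_\alpha)$ such that $x_\alpha$ minimizes $F_{y_\alpha}+\langle z,\cdot\rangle$ on $X$, where $z:=\sum_t\lambda_td_t$.

Replace $\lambda$ by a basic optimal solution of the linear program that minimizes $\|\lambda'\|_1$ subject to $\sum_t\lambda'_td_t=z$, $\lambda'\ge0$. Its support $D_\alpha$ has at most $n$ elements. With $d_*:=0$, define

$$u_{(\alpha,t)}:=\Lambda d_t-z,\qquad w_{\alpha,(\alpha,t)}:=\lambda_t/\Lambda\ \ (t\in D_\alpha),\qquad w_{\alpha,(\alpha,*)}:=1-\|\lambda\|_1/\Lambda .$$

Then (i) holds, and $F_{y_\alpha}+\Lambda G_{y_\alpha,t}\ge v(y_\alpha)+e_{(\alpha,t)}$ on $X$.

Next, take an exact multiplier at $y$ of norm at most $\Lambda$ and evaluate its Lagrangian at $x_\alpha$. This gives

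$$v(y)\le v(y_\alpha)+(R+\Lambda)\|\pi(y)-\pi(y_\alpha)\|. \tag{6}$$

By (5) and (6), $F_y+\Lambda G_{y,t}\ge v(y)-\varepsilon+e_{(\alpha,t)}$ on $X$ whenever $\varphi_\alpha(y)>0$. Averaging these inequalities with the weights $\mu$ yields (ii). □

## 3 Continuous Multipliers with $n+p$ Indices

In this section the accuracy is arbitrary, and the number of indices does not depend on it. We begin with an example that shows what can be expected.

*Example 3.1* Let $X=[-2,2]$ and $Y=[-1,1]$, and minimize $x$ subject to $-x\le y$ and $-x\le-y$. ENC holds for every $y$, and

$$v(y)=|y|,\qquad q_y(\lambda)=(\lambda_2-\lambda_1)y-2|1-\lambda_1-\lambda_2|.$$

Exact multipliers satisfy $\lambda_2-\lambda_1\ge1$ for $y>0$ and $\lambda_2-\lambda_1\le-1$ for $y<0$, so they have no continuous selection. For $\varepsilon\le1/4$, an $\varepsilon$-multiplier at $y=\pm4\varepsilon$ satisfies $\pm(\lambda_2-\lambda_1)\ge3/4$. Hence no selection of $\varepsilon$-multipliers has a Lipschitz constant below $3/(16\varepsilon)$.

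Recall that a space is *$(p-1)$-connected* if it is nonempty and every continuous map into it from the boundary of a $j$-simplex, $1\le j\le p$, extends to the simplex.

**Lemma 3.1** *Let $P$ be a polytope and $\beta$ an affine function with $P\cap\{\beta\ge0\}\ne\emptyset$. The union of the faces of $P$ that have dimension at most $p$ and lie in $\{\beta\ge0\}$ is $(p-1)$-connected.*

*Proof* Treat the faces $Q$ not contained in $\{\beta\ge0\}$ in order of decreasing dimension. Each has a relative interior point at which $\beta<0$. Radial projection from this point maps $Q\cap\{\beta\ge0\}$ into the relative boundary of $Q$. It fixes the boundary points and does not decrease $\beta$.

Composing these maps retracts the convex set $P\cap\{\beta\ge0\}$ onto the union of all faces contained in $\{\beta\ge0\}$. This union is therefore contractible. By cellular approximation, its $p$-skeleton is $(p-1)$-connected. □

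**Theorem 3.1** *Consider a family with $\dim Y\le p$, and let $\varepsilon>0$.*

(i) *There is a continuous $\varepsilon$-multiplier with $n+p$ indices.*

(ii) *Suppose also that $Y\subset\mathbb R^p$, that $\pi$ has Lipschitz constant $\ell>0$, and that $\varepsilon\le M$. Then the multiplier in* (i) *can be chosen with Lipschitz constant*
$$C(n,p)\,\frac{\Lambda(R+\Lambda)\,\ell}{\varepsilon},\qquad \Lambda:=\frac{3M}{\gamma},$$
*where $C(n,p)$ depends only on $n$ and $p$.*

*Proof* (i) We may assume $\varepsilon\le M$. Apply Lemma 2.1 with $\Lambda=3M/\gamma$ and with at most $p+1$ functions $\varphi_\alpha$ positive at each point. Let $\mathcal N$ be the nerve of the partition. Its simplices are the nonempty sets $\sigma$ such that the functions $\varphi_\alpha$, $\alpha\in\sigma$, are all positive at some point. We identify $\mathcal N$ with its realization in barycentric coordinates. Then $\dim\mathcal N\le p$, and $\Phi:=(\varphi_\alpha)_\alpha$ maps $Y$ into $\mathcal N$.

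Let
$$P:=\Big\{\mu\in\Delta(I):\sum_i\mu_iu_i=0\Big\}.$$
For $\mu\in P$, the function $\sum_i\mu_ie_i$ is a constant $\beta(\mu)$, which is linear in $\mu$. For $\sigma\in\mathcal N$, let $P_\sigma$ be the face of $P$ formed by the vectors supported in $\bigcup_{\alpha\in\sigma}I_\alpha$. It contains $w_\alpha$ for $\alpha\in\sigma$, and $\beta(w_\alpha)=0$.

Let $\Gamma_\sigma$ be the union of the faces of $P_\sigma$ that have dimension at most $p$ and lie in $\{\beta\ge0\}$. By Lemma 3.1, it is $(p-1)$-connected. Moreover, $\Gamma_{\sigma'}\subset\Gamma_\sigma$ when $\sigma'\subset\sigma$. Extending over the simplices in order of increasing dimension, we obtain a continuous map $h:\mathcal N\to P$ with $h(\sigma)\subset\Gamma_\sigma$ for all $\sigma$. By Lemma 2.1(ii),
$$\lambda(y):=J\big(h(\Phi(y))\big)$$
is a continuous $\varepsilon$-multiplier.

It remains to count its indices. Put $\mu:=h(\Phi(y))$. Since $P$ is defined by $n+1$ equations in the nonnegative orthant, the smallest face containing $\mu$ has dimension at least $|\operatorname{supp}\mu|-(n+1)$. Hence $|\operatorname{supp}\mu|\le n+p+1$. By (3), $\|\lambda(y)\|_1\le2M/\gamma<\Lambda$, so $\operatorname{supp}\mu$ contains an element of the form $(\alpha,*)$. Thus $|\operatorname{supp}\lambda(y)|\le n+p$.

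(ii) Put $r:=\varepsilon/(2(R+\Lambda)\ell)$. Scale a fixed periodic triangulation of $\mathbb R^p$ so that the largest diameter of a vertex star is $r$. Let the $\varphi_\alpha$ be those of its barycentric coordinate functions that do not vanish identically on $Y$. This partition is $\varepsilon$-fine, and $\Phi$ has Lipschitz constant $C(p)/r$ for $\|\cdot\|_1$. Since $J$ has Lipschitz constant $\Lambda$, it suffices to choose $h$ with a Lipschitz constant depending only on $n$ and $p$.

Let $\Gamma'_\sigma$ be the barycentric subdivision of $\Gamma_\sigma$, regarded as an abstract complex and realized in its own barycentric coordinates. A face of $P_\sigma$ is determined by a support, so $\Gamma'_\sigma$ has at most $2^{(n+1)(p+1)}$ vertices. Sending each vertex to the barycenter of the corresponding face defines a homeomorphism $\Gamma'_\sigma\to\Gamma_\sigma$. These maps are compatible with the inclusions, and they are nonexpansive for $\|\cdot\|_1$. We may therefore construct $h$ with values in the complexes $\Gamma'_\sigma$.

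We claim that, up to renaming vertices, the restrictions of $h$ to the $j$-simplices can be taken from a finite list of piecewise affine maps that depends only on $n,p,j$. For $j=0$, send each vertex of $\mathcal N$ to a vertex. If the claim holds for $j-1$, then there are only finitely many possibilities for the pair formed by $\Gamma'_\sigma$ and the map on the boundary of a $j$-simplex $\sigma$. For each possibility, fix one piecewise affine extension. It exists by $(p-1)$-connectedness and relative simplicial approximation [16]. This proves the claim.

Hence $h$ has a Lipschitz constant $C'=C'(n,p)\ge1$ on every simplex. Let $\xi,\xi'\in\mathcal N$ and $d:=\|\xi-\xi'\|_1$. If $d<2$, the normalized coordinatewise minimum of $\xi$ and $\xi'$ shares a simplex with each of them and is within distance $d$ of both. So $\|h(\xi)-h(\xi')\|_1\le2C'd$. This inequality is trivial if $d=2$. □

The proof gives no explicit value for $C(n,p)$. The next result exchanges the duality gap for a small canonical perturbation. The adjustment of the right-hand side is in the spirit of [3, Theorem 4.3].

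**Corollary 3.1** *Every family $\pi$ with $\dim Y\le p$ is a uniform limit of families that have a continuous selection of optimal solutions and a continuous exact multiplier with $n+p$ indices.*

*Proof* Take $\lambda$ from the proof of Theorem 3.1(i), for small $\varepsilon$, and put $x(y):=\sum_\alpha\varphi_\alpha(y)x_\alpha$. We omit the argument $y$; all estimates are uniform in it. By (5), (6) and convexity, $F_y(x)\le v(y)+\varepsilon$ and $G_{y,t}(x)\le\varepsilon/\Lambda$. Hence $x$ minimizes the Lagrangian up to $3\varepsilon$, and $\lambda_tG_{y,t}(x)\ge-3\varepsilon$ for all $t$.

Put $\lambda'_t:=(\lambda_t-\sqrt\varepsilon)^+$. Then $|G_{y,t}(x)|=O(\sqrt\varepsilon)$ on $\operatorname{supp}\lambda'$, and $x$ minimizes the Lagrangian of $\lambda'$ up to $O(\sqrt\varepsilon)$. Let $x'$ minimize that Lagrangian plus $\frac12\|\cdot-x\|^2$ on $X$. It is continuous in $y$, and $\|x'-x\|=O(\varepsilon^{1/4})$.

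Choose a constant $\zeta=O(\varepsilon^{1/4})$ with $G_{y,t}(x')\le\zeta$ on $T$ and $G_{y,t}(x')\ge-\zeta$ on $\operatorname{supp}\lambda'$. Define
$$c':=c+x'-x,\qquad b'_t:=g_t(x')+(b_t-g_t(x')-\zeta)^+.$$
Then $\|b'-b\|_\infty\le\zeta$, and $(x',\lambda')$ satisfies the KKT conditions of $\mathrm P(c',b')$. The Slater condition persists for small $\varepsilon$. □

## 4 A Bound Independent of the Number of Variables

This section develops the parametric version of Maurey's lemma. Indices will be removed one at a time. To prevent the errors from accumulating, we control every removal by one nonconvex function. The first lemma shows that an index can be removed, with an arbitrarily small increase of that function, whenever its Hessian has more than $p$ negative directions.

**Lemma 4.1** *Let $S$ be a set with $s$ elements, $\Delta:=\Delta(S)$, and $V:=\{z\in\mathbb R^S:\sum_iz_i=0\}$. Let $H$ be a $C^\infty$ function on a neighborhood of $\Delta$ whose Hessian, restricted to $V$, has at least $p+1$ negative eigenvalues at every point of $\Delta$. Let $Z$ be a compact metric space with $\dim Z\le p$, let $\nu:Z\to\Delta$ be continuous, and let $\zeta>0$. Then there is a continuous map $\mu:Z\to\operatorname{bd}\Delta$ such that*
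$$\mu=\nu\ \text{ on }\nu^{-1}(\operatorname{bd}\Delta),\qquad H\circ\mu\le H\circ\nu+\zeta .$$

*Proof* We construct a retraction onto $\operatorname{bd}\Delta$ outside a set of codimension $p+1$, and then move $\nu$ off that set.

*Step 1.* Put
$$H_1(\lambda):=H(\lambda)-\kappa\sum_i\lambda_i\log\lambda_i+\langle w,\lambda\rangle,$$
with $\kappa>0$ and $w\in V$ so small that $|H_1-H|\le\zeta/4$ on $\Delta$. By Sard's theorem, we can choose $w$ so that all critical points of $H_1$ on the relative interior of $\Delta$ are nondegenerate. The added term is concave, so each of them has Morse index at least $p+1$.

Consider the negative gradient flow of $H_1$ on the relative interior of $\Delta$. It has the form
$$\dot\lambda_i=\kappa\Big(\log\lambda_i-\frac1s\sum_j\log\lambda_j\Big)+O(1).$$
Write $\omega(\lambda):=\min_i\lambda_i$. Some coordinate is at least $1/s$, so every minimal coordinate satisfies $\dot\lambda_i\le(\kappa/s)\log(s\omega(\lambda))+O(1)$. Hence there is $\omega_0\in(0,1/s)$ such that, once $\omega\le\omega_0$ on a trajectory, $\omega$ decreases at rate at least $1$.

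Let $W$ be the set of points whose forward trajectories remain in $\{\omega\ge\omega_0\}$. It is compact. The set $\{\omega\ge\omega_0\}$ contains finitely many critical points, and each trajectory starting in $W$ converges to one of them. The stable manifold of a nondegenerate critical point has codimension equal to its Morse index [17, Chap. 4]. So $W$ is covered by countably many smooth submanifolds of dimension at most $s-2-p$.

*Step 2.* Choose $\omega_1\in(0,\omega_0)$ so small that the projection
$$r(\lambda):=\frac{\lambda-\omega(\lambda)(1,\dots,1)}{1-s\,\omega(\lambda)}\in\operatorname{bd}\Delta$$
changes $H$ by at most $\zeta/4$ on $\{\omega\le\omega_1\}$. From $\lambda\in\Delta\setminus W$, follow the flow until the first time at which $\omega\le\omega_1$, and then apply $r$. This time is zero if $\omega(\lambda)\le\omega_1$. It is always finite, and it is continuous in $\lambda$ because $\omega$ decreases strictly near the level $\omega_1$.

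We obtain a continuous map $\rho:\Delta\setminus W\to\operatorname{bd}\Delta$ that fixes $\operatorname{bd}\Delta$. Since $H_1$ does not increase along the flow,
$$H(\rho(\lambda))\le H(\lambda)+3\zeta/4 .$$

*Step 3.* Choose $\theta\in(0,\omega_0/4)$ such that $H$ varies by at most $\zeta/4$ between points of $\Delta$ at distance at most $\theta$. Cover $Z$ by finitely many open sets on each of which $\nu$ has oscillation at most $\theta/2$, with no point in more than $p+1$ of them. Pick one value of $\nu$ on each set, and combine these values by a subordinate partition of unity. The resulting map $\nu_1$ satisfies $\|\nu_1-\nu\|\le\theta/2$. Its image lies in a finite union $\Sigma$ of simplices of dimension at most $p$.

The difference set $W-\Sigma\subset V$ is covered by countably many smooth images of manifolds of dimension at most $s-2$. It is therefore null in $V$. Choose $z\in V\setminus(W-\Sigma)$ with $\|z\|\le\theta/2$. Then $\nu_1+z$ avoids $W$.

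Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\omega_0/4]$ and to $1$ on $[\omega_0/2,\infty)$. Put
$$\nu_2:=\nu+\chi(\omega(\nu))\,(\nu_1+z-\nu).$$
This map takes values in $\Delta$, is within $\theta$ of $\nu$, and equals $\nu$ on $\nu^{-1}(\operatorname{bd}\Delta)$. It avoids $W$, since at each point either $\nu_2=\nu_1+z$ or $\omega(\nu_2)<\omega_0$. Thus $\mu:=\rho\circ\nu_2$ has the required properties. □

**Theorem 4.1** *Let $a_i$, $i\in I$, be finitely many vectors in the unit ball of a Euclidean space. Let $Y$ be a compact metric space with $\dim Y\le p$, and let $\nu:Y\to\Delta(I)$ be continuous with $A\nu(y)=0$ for all $y$. For every integer $m\ge1$, there is a continuous map $\mu:Y\to\Delta(I)$ such that, for all $y$,*
$$\operatorname{supp}\mu(y)\subset\operatorname{supp}\nu(y),\qquad|\operatorname{supp}\mu(y)|\le p+m+1,\qquad\|A\mu(y)\|^2\le\frac{96}{m}\log\Big(2+\frac pm\Big).$$

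*Proof* Replace each vector by $m$ copies that share its weight equally. Merging the copies at the end preserves all three conclusions. So we may assume $\|\nu(y)\|^2\le1/m$. Put
$$\eta:=\frac8m,\qquad\tau:=\frac1{p+m+2},\qquad\psi(u):=(u+\tau)\log\Big(1+\frac u\tau\Big)-u,$$
$$Q(\lambda):=\|A\lambda\|^2+\|\lambda\|^2,\qquad H(\lambda):=Q(\lambda)-\eta\sum_i\psi(\lambda_i).$$
We have $\psi''(u)=1/(u+\tau)$ and $0\le\psi(u)\le u\log(1+u/\tau)$ for $u\ge0$. By Jensen's inequality, on $\Delta(I)$,
$$Q-\eta\log(1+Q/\tau)\le H\le Q. \tag{7}$$
In particular, $H(\nu(y))\le1/m<\eta/2$.

*Step 1.* We check that $H$ satisfies the hypothesis of Lemma 4.1 on every face $\Delta(S)$ with $s:=|S|\ge p+m+2$. Let $B$ be the matrix of the quadratic form $Q$ on $\mathbb R^S$. It is positive semidefinite, with diagonal entries at most $2$. With $E:=\operatorname{diag}(\lambda_i+\tau)$, the Hessian of $H$ on $\mathbb R^S$ is $2B-\eta E^{-1}$. It is congruent to
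$$2E^{1/2}BE^{1/2}-\eta\,\mathrm{Id}.$$
The first term is positive semidefinite with trace at most $4(1+s\tau)$. So at most $\frac m2(1+s\tau)$ of its eigenvalues are greater than or equal to $\eta$. Restriction to a hyperplane loses at most one negative direction. The number of negative eigenvalues on $V$ is therefore at least
$$s-1-\frac m2(1+s\tau).$$
This expression increases with $s$, and it equals $p+1$ at $s=p+m+2$.

*Step 2.* Suppose that the current map has supports of size at most $s$, where $p+m+2\le s\le|I|$. For each $S\subset I$ with $|S|=s$, let $Z_S$ be the closed set of parameters at which the support lies in $S$. Apply Lemma 4.1 on each nonempty $Z_S$, with $\zeta=\eta/(2|I|)$.

The sets $Z_S$ cover $Y$. On the intersection of two of them the support has fewer than $s$ elements, so the map is unchanged there. The modified maps thus combine into a continuous map. Its supports are contained in the previous ones and have size at most $s-1$.

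Starting from $\nu$ and repeating this step at most $|I|$ times, we reach a map $\mu$ that has the first two properties and satisfies $H(\mu(y))\le\eta$.

*Step 3.* Put $u:=Q(\mu(y))/\eta$ and $k:=\eta/\tau\ge8$. By (7) and the inequality $\log\xi\le\xi-1$,
$$u\le1+\log(1+ku)\le\log(2k)+\frac{1+ku}{2k}.$$
Hence $u\le2\log(2k)+1/8$. Since $2k\le24(2+p/m)$ and $2\log24+1/8\le10\log2$, we get $u\le12\log(2+p/m)$. Finally, $\|A\mu(y)\|^2\le\eta u$. □

**Theorem 4.2** *Consider a family with $\dim Y\le p$ and bounds $R,L,\Lambda$. For every integer $m\ge1$, it has a continuous $\varepsilon$-multiplier with $p+m+1$ indices, where*
$$\varepsilon=40\,\Lambda LR\,\sqrt{\frac{\log(2+p/m)}{m}}.$$

*Proof* Apply Lemma 2.1 with a tolerance $\varepsilon_0>0$. For $i\in I_\alpha$, put
$$a_i:=\frac{(Ru_i,\,-\langle u_i,x_\alpha\rangle)}{2\sqrt2\,\Lambda LR}\in\mathbb R^{n+1}.$$
Then $\|a_i\|\le1$ and $e_i(x)=2\sqrt2\,\Lambda LR\,\langle a_i,(x/R,1)\rangle$. Consequently,
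$$\Big|\sum_i\mu_ie_i(x)\Big|\le4\Lambda LR\,\|A\mu\|\quad\text{for }x\in X.$$
The map $\nu(y):=\sum_\alpha\varphi_\alpha(y)w_\alpha$ satisfies $A\nu=0$. Take $\mu$ from Theorem 4.1. By Lemma 2.1(ii), the duality gap of $J\mu(y)$ is at most
$$\varepsilon_0+4\sqrt{96}\,\Lambda LR\sqrt{\log(2+p/m)/m}.$$
Since $4\sqrt{96}<40$, it suffices to take $\varepsilon_0$ small. □

Unlike Theorem 3.1, this result comes with no estimate of the Lipschitz constant.

## 5 Sharpness of the Number of Indices

We first show that $n+p$ indices are needed even under ENC, and even if the indices are allowed to move in $T$. To cover moving indices, we regard multipliers as measures and require only weak$^*$ continuity.

**Theorem 5.1** *Let $\bar x\in\operatorname{int}X$ be optimal for $\mathrm P(\bar c,\bar b)$. Assume that ENC holds and that some minimal KKT set contains a nonisolated point of $T$. Let $Y$ be any compact metric space with $\dim Y\ge p$, and let $\eta>0$. Then there are a family $y\mapsto(\bar c,b(y))$ and $\varepsilon>0$ such that:*

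(i) *$\|b(y)-\bar b\|_\infty\le\eta$, and $\bar x$ is optimal for every $y$;*

(ii) *every weak$^*$ continuous selection $\lambda$ of $\varepsilon$-multipliers has $|\operatorname{supp}\lambda(y)|\ge n+p$ at some $y$.*

*Proof* Decrease $\eta$ so that the Slater condition holds whenever $\|b-\bar b\|_\infty\le\eta$. Write the KKT set as $D=\{t_1,\dots,t_n\}$, with $t_n$ nonisolated, and put $F:=f+\langle\bar c,\cdot\rangle$. Since $\dim Y\ge p$, there is an open cover $O_1,\dots,O_N$ of $Y$ such that every finite open refinement has a point in at least $p+1$ members. Choose closed sets $C_j\subset O_j$ that still cover $Y$.

*Step 1.* For $i<n$, ENC implies that $\bar x$ is not optimal for the subproblem with indices $D\setminus\{t_i\}$. Take a better feasible point of this subproblem and move it slightly toward a Slater point. This gives $x^i\in X$ with
$$F(x^i)<F(\bar x),\qquad g_t(x^i)<g_t(\bar x)\quad\text{for }t\in D\setminus\{t_i\}. \tag{8}$$

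Now take distinct indices $r\to t_n$ and vectors $u^r\in-\partial g_r(\bar x)$. By [18, Theorem 24.5], a subsequence of these vectors converges to an element of $-\partial g_{t_n}(\bar x)$. Theorem 2.1 then shows that $\{t_1,\dots,t_{n-1},r\}$ satisfies (4) far enough along the subsequence. Hence there are distinct $r_1,\dots,r_N\notin D$ such that, for every $j$,

- $\{t_1,\dots,t_{n-1},r_j\}$ satisfies (4);
- $g_{r_j}(x^i)<g_{r_j}(\bar x)$ for all $i<n$;
- $\bar b_{r_j}-g_{r_j}(\bar x)\le\eta$.

*Step 2.* Let $\Omega:=(Y\times\{t_1,\dots,t_{n-1}\})\cup\bigcup_j(C_j\times\{r_j\})$, a closed subset of $Y\times T$. Define
$$b_t(y):=g_t(\bar x)+(\bar b_t-g_t(\bar x)-\eta)^++\min\{\eta,\operatorname{dist}((y,t),\Omega)\}.$$
Then $\|b(y)-\bar b\|_\infty\le\eta$ and $\bar x$ is feasible. An index $t$ is active at $\bar x$ exactly when $(y,t)\in\Omega$. By Step 1, $\bar x$ is optimal, which proves (i).

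An exact multiplier at $y$ is supported on the active indices. It charges each $t_i$ with $i<n$, since otherwise its Lagrangian at $x^i$ would be smaller than $F(\bar x)$, by (8) and the choice of the $r_j$. By ENC, it also charges some $r_j$ with $y\in C_j$.

*Step 3.* Choose pairwise disjoint open neighborhoods $U(t_i)$, $i<n$, and $U(r_j)$, $j\le N$. We claim that, for some $\varepsilon>0$, every $\varepsilon$-multiplier at any $y$ charges each $U(t_i)$, as well as some $U(r_j)$ with $y\in O_j$.

Otherwise, take counterexamples $(y^k,\lambda^k)$ whose gaps tend to zero. By (3), we may assume that $y^k\to y$ and that $\lambda^k$ converges weakly$^*$ to a nonnegative measure $\lambda$. Then $F(x)+\int G_{y,t}(x)\,d\lambda(t)\ge F(\bar x)$ on $X$. Taking $x=\bar x$ shows that $\lambda$ is supported on the finitely many active indices. So $\lambda$ is an exact multiplier. By Step 2, $(y^k,\lambda^k)$ has the claimed property for large $k$, a contradiction.

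For a weak$^*$ continuous selection of $\varepsilon$-multipliers, the sets $\{y\in O_j:\lambda(y)(U(r_j))>0\}$ are open and cover $Y$. Some $y$ lies in at least $p+1$ of them. At this point, $|\operatorname{supp}\lambda(y)|\ge(n-1)+(p+1)$. □

We turn to a fixed accuracy. Given $a_1,\dots,a_N$ in the closed unit ball $\mathbb B^j$ of $\mathbb R^j$, write $\Delta_N:=\Delta(\{1,\dots,N\})$ and
$$Y_A:=\{y\in\Delta_N:Ay=0\}.$$
The case $j=0$ is allowed. The next lemma contains the topological obstruction.

**Lemma 5.1** *Suppose that $\operatorname{co}\{a_1,\dots,a_N\}\supset\rho\,\mathbb B^j$, with $\rho>0$. Let $\mu:Y_A\to\Delta_N$ be continuous, with $\operatorname{supp}\mu(y)\subset\operatorname{supp}y$ and $\|A\mu(y)\|<\rho$ for all $y$. Then $\mu(y)$ has $N$ positive entries for some $y$.*

*Proof* Every $z$ with $\|z\|<\rho$ equals $Aw$ for some $w\in\Delta_N$ with positive entries. The map $w\mapsto(Aw,\sum_tw_t)$ is onto $\mathbb R^{j+1}$, so such a vector can be chosen locally as an affine function of $z$. A partition of unity gives a continuous choice $w(z)$ on the open ball.

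Put $h(y):=w(A\mu(y))-\mu(y)$. Then $Ah(y)=0$ and $\sum_th_t(y)=0$. Moreover, $h_t(y)>0$ whenever $y_t=0$. Hence $y+\theta h(y)\in Y_A$ for small $\theta>0$.

By Brouwer's theorem, some $y\in Y_A$ is the metric projection of $y+h(y)$ onto $Y_A$. Thus $\langle h(y),y'-y\rangle\le0$ for all $y'\in Y_A$. Taking $y'=y+\theta h(y)$ gives $h(y)=0$, that is, $\mu(y)=w(A\mu(y))$. □

**Lemma 5.2** *Let $0<\delta\le1/20$ and $j\le n-1$. Suppose that $Y_A$ is nonempty and has dimension at most $p$. Then there is a continuous map $\mu:Y_A\to\Delta_N$ such that, for all $y$,*
$$\operatorname{supp}\mu(y)\subset\operatorname{supp}y,\qquad|\operatorname{supp}\mu(y)|\le K(n,p,\delta),\qquad\|A\mu(y)\|<4\delta.$$

*Proof* Let $\theta$ be the smallest positive entry among the vertices of $Y_A$, divided by $p+1$. Put $b_t(y):=(1-y_t/\theta)^+$ and consider
$$\operatorname{Inf}\ \xi\quad\text{s.t.}\quad\langle a_t,x\rangle-\xi\le b_t(y),\ \ t=1,\dots,N,\qquad(x,\xi)\in\mathbb B^j\times[-2,2],$$
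with $\mathbb R^{j+1}$ embedded in $\mathbb R^n$. The point $(0,1)$ is a Slater point, $(0,0)$ is feasible, and
$$q_y(\lambda)=-\|A\lambda\|-2\big|1-\|\lambda\|_1\big|-\sum_t\lambda_tb_t(y).$$

Each $y\in Y_A$ satisfies $y\ge y'/(p+1)$ for some vertex $y'$ of $Y_A$, by Carathéodory's theorem. Then $b(y)$ vanishes on $\operatorname{supp}y'$, so $q_y(y')=0$. Hence $v(y)=0$, and $R=\sqrt5$, $L=\sqrt2$, $\Lambda=1$ are bounds for the family.

Put $\varepsilon:=\sqrt{10}\,\delta$, and let $\lambda$ be a continuous $\varepsilon$-multiplier with $K(n,p,\delta)$ indices. Define $\lambda'_t(y):=\lambda_t(y)(1-b_t(y))$. This vanishes when $y_t=0$. The formula for $q_y$ gives $\|A\lambda'\|\le\varepsilon$ and $\|\lambda'\|_1\ge1-\varepsilon$. Since $\varepsilon/(1-\varepsilon)<4\delta$, we may take $\mu:=\lambda'/\|\lambda'\|_1$. □

**Theorem 5.2** *There are absolute constants $c_1,c_2>0$ such that, for all integers $n\ge1$, $p\ge0$ and all $0<\delta\le1/20$,*
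$$c_1\min\Big\{n,\frac{\log(2+p\delta^2)}{\delta^2}\Big\}\ \le\ K(n,p,\delta)-p\ \le\ c_2\min\Big\{n,\frac{\log(2+p\delta^2)}{\delta^2}\Big\}.$$
*If, in addition, $\delta\le1/(4n)$ or $p\ge5^{n-1}$, then $K(n,p,\delta)=n+p$.*

*Proof* Write $K:=K(n,p,\delta)$ and $\mathcal L:=\log(2+p\delta^2)$. Theorem 3.1 gives $K\le n+p$. For $m:=\lceil1600\,\delta^{-2}\mathcal L\rceil$ we have $p/m\le p\delta^2$, so Theorem 4.2 gives $K\le p+m+1$. This proves the upper bound.

*Step 1.* Suppose that $j\le n-1$ and that the convex hull of at most $j+p+1$ points of $\mathbb B^j$ contains $4\delta\,\mathbb B^j$. Then
$$K\ge p+j+1. \tag{9}$$
Indeed, repeat points until there are $N=j+p+1$ of them. The $j+1$ equations defining $Y_A$ are independent, so $\dim Y_A\le p$. Lemmas 5.2 and 5.1 now give (9).

Taking $j=0$ yields $K\ge p+1$, which settles the case $n=1$. Assume $n\ge2$ from now on.

*Step 2.* Let $r,l$ be positive integers with
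$$rl\le n-1,\qquad r5^l\le p,\qquad r\le1/(64\delta^2). \tag{10}$$
In each of the $r$ factors of $(\mathbb R^l)^r$, take a $\frac12$-net of the unit sphere with at most $5^l$ points. A unit vector of $\mathbb R^{rl}$ has a block of norm at least $1/\sqrt r$. Its inner product with one of the net points is therefore at least $1/(2\sqrt r)\ge4\delta$. So the convex hull of these points contains $4\delta\,\mathbb B^{rl}$, and (9) gives
$$K-p\ge rl+1. \tag{11}$$

If $p\ge5^{n-1}$, the choice $r=1$, $l=n-1$ shows that $K=n+p$. If $\delta\le1/(4n)$, the same conclusion follows from (9), applied to the regular simplex inscribed in $\mathbb B^{n-1}$. Its inradius is $1/(n-1)$.

*Step 3.* Put $r_0:=\min\{n-1,\lfloor1/(64\delta^2)\rfloor\}\ge1$. Since $r_0\ge\min\{n,\delta^{-2}\}/128$ and $\mathcal L\ge\log2$, it suffices to bound $K-p$ from below by an absolute multiple of $\min\{n,r_0\mathcal L\}$. We distinguish three cases.

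(a) Suppose $p\le r_0/2$. Apply Lemma 5.2 to the vertices of the regular simplex inscribed in $\mathbb B^{r_0}$, for which $Y_A$ is a single point. Since $\|\mu\|^2\ge1/K$,
$$\frac1{r_0}\Big(\frac{r_0+1}{K}-1\Big)\le\frac{(r_0+1)\|\mu\|^2-1}{r_0}=\|A\mu\|^2<16\delta^2\le\frac1{4r_0}.$$
Thus $K>4r_0/5$ and $K-p\ge3r_0/10$. In this case $\mathcal L\le\log3$.

(b) Suppose $r_0/2<p<5$. Then $r_0\mathcal L\le10\log3$, and the bound $K-p\ge1$ suffices.

(c) Suppose $p>r_0/2$ and $p\ge5$. Take
$$r:=\min\{r_0,\lfloor p/5\rfloor\}\ge r_0/20,\qquad l:=\min\{\lfloor(n-1)/r\rfloor,\lfloor\log_5(p/r)\rfloor\}\ge1.$$
These integers satisfy (10). If $l$ equals the first term of its minimum, then $rl+1\ge n/2$. Otherwise, since $p/r\ge\max\{5,p\delta^2\}\ge\sqrt{2+p\delta^2}$,
$$l\ge\tfrac12\log_5(p/r)\ge\frac{\mathcal L}{4\log5}.$$
In both situations, (11) gives the required bound. □

*Remark 5.1* The logarithm in (2) has a geometric meaning. Suppose that the convex hull of $j+p+1$ points of $\mathbb B^j$, with $j\ge2$, contains $\rho\,\mathbb B^j$. Apply Theorem 4.1 to $\nu(y)=y$ on $Y_A$, with $m=j-1$. Lemma 5.1 then gives
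$$\rho^2\le\frac{96}{j-1}\log\Big(2+\frac p{j-1}\Big).$$
Up to the constant, this is the known inradius estimate for polytopes with few vertices, which follows from the volume bounds in [12, 13]. Thus Theorem 4.1 contains both that estimate and, up to the constant, the Euclidean case of Maurey's lemma.
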